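# On the range, size and training of integer weight networks with a single hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ patterns in the $n$-dimensional unit cube, with patterns of opposite classes at distance at least $d$. Draghici (2002) showed that threshold networks with integer weights of size $O(\sqrt n/d)$ can solve every such problem. His solution has two hidden layers, and he left the training open. This paper shows that one hidden layer is enough, with a range that does not depend on $m$.

For the ReLU, the logistic function and a large class of other activations, a solution whose weights and thresholds are all integers in $[-p,p]$ exists as soon as $p\ge C\sqrt n/d$. The constant depends only on the activation. For the step activation, the condition has an additional factor $\log(2np)$. The network has $O(m(1+\sqrt d))$ hidden units, hence $O(m)$ for $d\le1$. For efficiently computable activations, a randomized algorithm finds it in time polynomial in $p$ and the input length.

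The range is optimal up to a constant for the ReLU, and up to the logarithm for the step. When $n\ge2+\log_2p$, no activation allows a single hidden layer to improve on it by more than a constant, even with real thresholds.

*Keywords:* Integer weights; Single hidden layer; Memorization; Discrepancy

## 1. Introduction

A single hidden layer with real weights is a universal approximator (Cybenko, 1989), and $m-1$ such units classify any $m$ distinct patterns (Huang & Huang, 1991). A designer who has only a few bits per weight cannot use these results directly. Three questions have to be answered first: how large the weight range must be, how many units are needed at that range, and how the weights can be found.

Draghici (2002) answered the first question for layered threshold networks. If the classes are at distance $d$, a range of order $\sqrt n/d$ provides a separating hyperplane for each pair of opposite patterns. A layer of AND units and an OR unit then complete the solution.

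This argument does not apply to the architecture of the classical theorems. With one hidden layer, the hidden outputs can only be added, and separating every pair does not make the classes linearly separable. Indeed, it is not evident that any range depending only on $n$ and $d$ can be combined with a small network.

We answer the three questions together for this architecture. Table 1 places the result among earlier ones.

**Table 1.** Guarantees for $m$ patterns with arbitrary labels. The last three rows assume separated data.

| Source | Hidden layers | Weights | Training |
|---|---|---|---|
| Huang and Huang (1991) | One, with $m-1$ units | Real | Explicit |
| Draghici (2002) | Two | Integers, range $O(\sqrt n/d)$ | Not addressed |
| Rajput et al. (2021) | Growing number | Real in the first layer | Randomized construction |
| This paper | One, with $O(m)$ units if $d\le1$ | Integers, range $O(\sqrt n/d)$, times a logarithm for the step | Polynomial in $p$ and the input length |

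## 2. Existing work

Training under reduced precision has a long experimental history (e.g. Höhfeld & Fahlman, 1992). Beiu (1996) and Draghici (2002) related the resources of a network to the distance between the classes. Chui and Li (1992) proved that one sigmoidal layer remains universal with integer inner weights and thresholds, when these are unbounded. Güntürk and Li (2021) obtained approximation theorems with one-bit weights by using several layers.

The linear size solutions of Huang and Huang (1991) and Sartori and Antsaklis (1991) use real weights. The usual construction projects all patterns on a line and places a threshold between neighbors. With integer thresholds in $[-p,p]$, one weight vector gives only $2p+1$ different units, so this method needs a range that grows with $m$.

Fewer units suffice under further assumptions or with more layers. Baum (1988) used $\lceil m/n\rceil$ real units for patterns in general position. Bubeck, Eldan, Lee and Mikulincer (2020) controlled both the size and the total weight of one real ReLU layer, for approximate memorization of nearly orthogonal patterns. Vershynin (2020) and Rajput, Sreenivasan, Papailiopoulos and Karbasi (2021) constructed deep threshold networks for separated patterns.

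For separated classes, Dirksen, Finke and Genzel (2024) gave a polynomial time algorithm with two hidden layers. Ghosal, Mahankali and Sun (2022) showed that one sufficiently wide random ReLU layer makes such classes linearly separable. In both works the first layer is real.

Several of our tools are known:

- Networks have often been built from Fourier expansions (Barron, 1993; Mhaskar & Micchelli, 1995).
- The polynomial in Lemma 2 is an operator symbol in the sense of Berezin (1972).
- Lemma 4 combines dissociated sets, as used by Tao and Vu (2009), with a form of Goemans' bound on geometrically decreasing sums (see Radzik, 1992).
- The training algorithm uses random features (Rahimi & Recht, 2007), Carathéodory sparsification (see Bach, 2017) and discrepancy rounding (Spencer, 1985; Bansal, 2010; Lovett & Meka, 2015).

## 3. Definitions

**Definition.** A *problem with class distance $d>0$* consists of patterns $x^1,\dots,x^m\in[-1/2,1/2]^n$ and labels $y_i\in\{-1,1\}$, such that both labels occur and $\|x^i-x^j\|\ge d$ whenever $y_i\ne y_j$. The norm is Euclidean, so $d\le\sqrt n$.

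**Definition.** A *network of range $p$* with activation $\sigma$ and $h$ hidden units is a function

$$g(x)=\sum_{t=1}^h v_t\,\sigma(w_t\cdot x+b_t)$$

in which $v_t$, $b_t$ and the coordinates of $w_t$ are integers in $[-p,p]$. It *solves* the problem if $y_i\,g(x^i)>0$ for all $i$.

**Definition.** A *sigmoid* is a Lipschitz function of bounded variation on $\mathbb R$ with different limits at $\pm\infty$. It is *normalized* if $\sigma(+\infty)-\sigma(-\infty)=1$. A *ramp* is a function $\sigma$ for which $\sigma(t+1)-\sigma(t)$ is a sigmoid. The *step* equals $1$ for $t>0$ and $0$ otherwise.

The logistic function, tanh and the saturating linear function are sigmoids. The ReLU $\max\{t,0\}$, softplus and GELU are ramps.

To each activation we attach a bounded *basic unit* $u$:

- For a sigmoid, $u$ is the normalized multiple of $\sigma$.
- For a ramp, $u$ is the normalized multiple of $\sigma(t+1)-\sigma(t)$.
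- For the step, $u(t)=\frac12(\sigma(t)-\sigma(-t))=\frac12\operatorname{sign}t$.

Up to a fixed nonzero factor, a basic unit is implemented by at most two hidden units, with a threshold shift of at most one.

We write $X=(1,x)$ and $W=(b,w)$, with coordinates numbered $0,\dots,n$. We put $e(t)=\exp(2\pi\mathrm it)$ and $\hat f(s)=\int f(t)e(-st)\,dt$. The torus $\mathbb T^{n+1}$ is identified with $[-1/2,1/2)^{n+1}$. The letters $C,c$ denote positive constants that may change from line to line and depend at most on the activation, unless a subscript indicates otherwise.

## 4. General considerations

If the weights of a real solution are rounded, the errors of all its units accumulate. We avoid this by working with integer vectors from the start.

Let $F(Y)=\sum_W\hat F(W)e(W\cdot Y)$ be a trigonometric polynomial, and let $\rho$ be a bump function assembled from integer translates of $u$. Fourier inversion gives

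$$\sum_W\hat F(W)\,\rho(W\cdot X)=\int F(sX)\,\hat\rho(s)\,ds.$$

The left side is a hidden layer with integer inner weights, whose range is essentially the degree of $F$. The right side is an average of $F$ along the line $s\mapsto sX$ on the torus.

We shall make $F$ close to $y_i$ on an initial stretch of the line of $X^i$, where $\hat\rho$ is concentrated. Later the line winds around the torus and may pass through regions of the wrong class. The resulting error is controlled by $\max|F|$ and the tail of $\hat\rho$, so it does not depend on the number of units.

Two difficulties remain. The polynomial has exponentially many terms, and we must control its coefficients in order to extract a small network. Also, for the step the tail of $\hat\rho$ is not integrable.

## 5. Main results

### 5.1. From patterns to trigonometric polynomials

For an integer $L\ge1$, let

$$\psi_L(z)=\gamma_L\Big(\sum_{k=0}^Le(kz)\Big)^2(1+e(z))^L=\sum_{k=0}^{3L}\varphi(k)e(kz),$$

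where $\gamma_L>0$ is chosen so that $\sum\varphi(k)^2=1$. The numbers $\varphi(k)^2$ are positive and rational. The function $K_L=|\psi_L|^2$ is an even probability density on the circle.

**Lemma 1.** *For $|z|\le1/2$,*

$$K_L(z)\le CL\,(1+L|z|)^{-4}\cos^{2L}(\pi z). \tag{1}$$

*In particular, a random variable $Z$ with this density satisfies $\mathbb EZ^2\le C/L^2$ and $\Pr(|Z|\ge1/24)\le C\exp(-cL)$.*

**Proof.** The density is proportional to $D(z)^4\cos^{2L}(\pi z)$, where

$$D(z)=\frac{\sin(\pi(L+1)z)}{(L+1)\sin\pi z},\qquad |D(z)|\le\min\Big\{1,\frac1{2(L+1)|z|}\Big\}.$$

For $|z|\le1/(4L+4)$ we have $D(z)\ge2/\pi$ and $\cos^{2L}(\pi z)\ge1-L\pi^2z^2\ge1/2$. The normalizing integral is therefore at least $c/L$. This proves Eq. (1), and the other bounds follow by integration. ∎

For $k\in\{0,\dots,3L\}^{n+1}$ put $\Phi(k)=\prod_j\varphi(k_j)$. On $\Lambda=\{-3L,\dots,3L\}^{n+1}$ define

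$$\mu(W)=\sum_{k'-k=W}\Phi(k)^2\Phi(k')^2.$$

This is a strictly positive probability distribution with independent coordinates. It does not depend on the patterns.

**Lemma 2.** *Consider a problem with class distance $d$. Let $0<\varepsilon<1$, $0<\tau<1/12$ and $L\ge C_\varepsilon\sqrt n/(\tau d)$. There is a real trigonometric polynomial $F(Y)=\sum_{W\in\Lambda}\hat F(W)e(W\cdot Y)$ such that:*

*(a) $|F|\le1$;*

*(b) $|F(sX^i)-y_i|\le\varepsilon$ for all $i$ and all $\tau\le|s|\le1/12$;*

*(c) $\sum_{W\in\Lambda}|\hat F(W)|^2/\mu(W)\le C_\varepsilon\,mL\sqrt n$.*

*If also $L\ge C_\varepsilon\log(2n)$, we can require in addition:*

*(d) $|F(Y)|\le\prod_{j\in J}\big(\frac34+\frac12\cos2\pi Y_j\big)$ for all $Y$ and all $J\subseteq\{1,\dots,n\}$.*

**Proof.** We first construct a bounded function that reads the label from a noisy version of $sX^i$. We then compress it to a space of small dimension. Put $\delta=\varepsilon/6$, and let $s$ range over $\tau\le|s|\le1/12$.

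*Reading the label.* For $Y=(Y_0,Y')\in[-1/2,1/2)^{n+1}$, let $G(Y)$ be the label of the class nearer to $Y'/Y_0$. In case of a tie, or if $Y_0=0$, let $G(Y)=1$.

Let $Z$ have independent coordinates with density $K_L$. Let $Y$ be $sX^i+Z$ reduced modulo 1, and write $Y=sX^i+\Delta$ with $\Delta=(\Delta_0,\Delta')$. If the reduction changes coordinate $j$, then $|Z_j|\ge5/12$ and $|\Delta_j|\le7/12$. Hence $|\Delta_j|\le2|Z_j|$ in every case. When $|\Delta_0|\le\tau/2$,

$$\Big\|\frac{Y'}{Y_0}-x^i\Big\|=\frac{\|\Delta'-\Delta_0x^i\|}{|Y_0|}\le\frac{2\|\Delta'\|+\sqrt n\,|\Delta_0|}{\tau}.$$

The last expression has mean square at most $Cn/(\tau L)^2$. If it is smaller than $d/2$, then $G(Y)=y_i$. Using Chebyshev's inequality and $d\le\sqrt n$, we obtain

$$\Pr(G(Y)\ne y_i)\le\frac{Cn}{(\tau Ld)^2}\le\delta. \tag{2}$$

If (d) is required, let $B=\{Y:|Y_j|\le1/12\text{ for }1\le j\le n\}$. Otherwise let $B=\mathbb T^{n+1}$. In the first case, $Y\notin B$ forces $|Z_j|\ge1/24$ for some $j\ge1$, which has probability at most $Cn\exp(-cL)$. Thus in both cases

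$$\Pr(Y\notin B)\le\delta^2. \tag{3}$$

*Compression.* For $Y\in\mathbb T^{n+1}$ define the unit vector $\Psi_Y\in L^2(\mathbb T^{n+1})$ by

$$\Psi_Y(z)=\prod_j\psi_L(z_j-Y_j)=\sum_k\Phi(k)\,e(-k\cdot Y)\,e(k\cdot z).$$

We regard $G$ as a multiplication operator. Eqs. (2) and (3) give

$$|\langle G\Psi_{sX^i},\Psi_{sX^i}\rangle-y_i|\le2\delta,\qquad\|\Psi_{sX^i}-1_B\Psi_{sX^i}\|\le\delta. \tag{4}$$

Let $k$ have distribution $\Phi^2$ and mean $\bar k$. Its coordinates are independent, so $\operatorname{Var}(k\cdot X^i)\le CL^2n$. By Parseval's identity,

$$\big\|e(s\bar k\cdot X^i)\Psi_{sX^i}-e(s'\bar k\cdot X^i)\Psi_{s'X^i}\big\|\le CL\sqrt n\,|s-s'|.$$

We can therefore choose at most $CL\sqrt n/\delta$ admissible values $s'$ such that each $\Psi_{sX^i}$ is within $\delta$ of a unimodular multiple of some $\Psi_{s'X^i}$.

Let $P$ be the orthogonal projection on the span of the vectors $1_B\Psi_{s'X^i}$, over these $s'$ and all $i$. Its rank is at most $CmL\sqrt n/\delta$, and

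$$\|P\Psi_{sX^i}-\Psi_{sX^i}\|\le2\delta. \tag{5}$$

Define

$$M=PGP,\qquad F(Y)=\langle M\Psi_Y,\Psi_Y\rangle.$$

The operator $M$ is self-adjoint with norm at most 1, so $F$ is real and (a) holds. Eqs. (4) and (5) give $|F(sX^i)-y_i|\le2\delta+4\delta$, which is (b).

Let $M_{k'k}$ be the matrix of $M$ in the Fourier basis. Then $\hat F(W)=\sum_{k'-k=W}\Phi(k)\Phi(k')M_{k'k}$. By the Cauchy–Schwarz inequality,

$$\sum_W\frac{|\hat F(W)|^2}{\mu(W)}\le\sum_{k,k'}|M_{k'k}|^2\le\|M\|^2\operatorname{rank}M.$$

This proves (c).

Finally, the range of $P$ consists of functions supported in $B$. When (d) is required, it follows that

$$|F(Y)|\le\|P\Psi_Y\|^2\le\|1_B\Psi_Y\|^2=\prod_{j=1}^n\Pr\big(Y_j+Z_j\in[-\tfrac1{12},\tfrac1{12}]+\mathbb Z\big).$$

Each factor is at most 1. By Lemma 1, it is at most $1/4$ when $|Y_j|\ge1/6$. The function $\frac34+\frac12\cos2\pi Y_j$ is at least 1 for $|Y_j|\le1/6$ and at least $1/4$ everywhere. This proves (d). ∎

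### 5.2. From trigonometric polynomials to hidden units

Let $C_1$ be an absolute constant such that $K_Q\le C_1Q$ for all $Q\ge1$. From now on, $Q$ is a positive integer and we use Lemma 2 with

$$\varepsilon=\frac1{12(1+4C_1)},\qquad\tau=\frac\varepsilon Q.$$

Its first hypothesis becomes

$$L\ge CQ\sqrt n/d. \tag{6}$$

Put $V(s)=K_Q(s)\sin2\pi s$ and write $\mathrm iV(s)=\sum_bc_be(bs)$. The coefficients $c_b$ are real and vanish for $|b|>3Q+1$. Eq. (1) gives $|V|\le C$ and the first bound below. The other two follow from it, the last by Parseval's identity and Cauchy–Schwarz:

$$\int_0^1|V|\le\frac CQ,\qquad\int_0^1V^2\le\frac CQ,\qquad\sum_b|c_b|\le C. \tag{7}$$

For any function $u$, define

$$\rho_u(t)=\sum_bc_b\,u(t+b),\qquad g_u(x)=\sum_{W\in\Lambda}\hat F(W)\,\rho_u(W\cdot X).$$

**Lemma 3.** *For each normalized sigmoid $u$ there is a number $Q_0$, depending only on $u$, with the following property. If $Q\ge Q_0$ and $F$ satisfies (a) and (b), then $|g_u(x^i)-y_i|\le1/4$ for all $i$.*

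**Proof.** The derivative $u'$ is bounded and integrable. Its Fourier transform $\nu$ is therefore bounded, continuous and square integrable, and $\nu(0)=1$. The function $\beta(t)=\frac12(u(t+1)-u(t-1))$ has the integrable transform

$$\hat\beta(s)=\nu(s)\frac{\sin2\pi s}{2\pi s}.$$

By the definition of $c_b$, we have $\hat\rho_u=K_Q\hat\beta$. Fourier inversion gives

$$g_u(x)=\int_{\mathbb R}F(sX)K_Q(s)\hat\beta(s)\,ds.$$

By (a) and Eq. (7), the region $|s|>1/2$ contributes at most

$$\|\nu\|_2\Big(\int_{|s|>1/2}\frac{V(s)^2}{s^2}\,ds\Big)^{1/2}\le\frac C{\sqrt Q}.$$

On $|s|\le1/2$, replacing $\hat\beta$ by 1 changes the integral by at most $\int_{-1/2}^{1/2}K_Q|\hat\beta-1|$. This tends to zero as $Q\to\infty$, at a rate depending only on $u$.

The density $K_Q$ has mass at most $2C_1\varepsilon$ on $|s|<\tau$, and at most $C/Q^2$ on $1/12<|s|\le1/2$. Hence (a) and (b) give

$$\int_{-1/2}^{1/2}K_Q(s)\,|F(sX^i)-y_i|\,ds\le\varepsilon+4C_1\varepsilon+\frac C{Q^2}=\frac1{12}+\frac C{Q^2}.$$

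For large $Q$, the three errors add up to at most $1/4$. ∎

For the step, we shall split the jump into dyadic scales. The next lemma limits the number of scales that can affect a given pattern.

Fix $X=(1,x)$ with $x$ in the cube, and an integer $p\ge1$. Call an integer $l\ge0$ *active* if

$$2^{-l-1}\le|W\cdot X|\le2^{-l+1}$$

for some integer vector $W$ with $\|W\|_\infty\le p$. Only finitely many $l$ are active.

Call $J\subseteq\{1,\dots,n\}$ *$l$-free* if every sum $\sum_{j\in J}\epsilon_jX_j$, with $\epsilon_j\in\{-1,0,1\}$ not all zero, is at distance at least $2^{-l}$ from $\mathbb Z$. The empty set is $l$-free. Let $r(l)$ be the largest size of an $l$-free set.

**Lemma 4.** *For each $r\ge0$, at most $C(r+1)\log(2np)$ active values of $l$ have $r(l)=r$.*

**Proof.** Let $l^*$ be the largest such value, and let $J$ be an $l^*$-free set of size $r$. For $j\notin J$, the set $J\cup\{j\}$ is not $l^*$-free, and the offending sum must involve $X_j$. Therefore

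$$\Big|X_j-k_j-\sum_{j'\in J}\epsilon_{jj'}X_{j'}\Big|<2^{-l^*}$$

for some $\epsilon_{jj'}\in\{-1,0,1\}$ and some integer $k_j$ with $|k_j|\le n+1$.

Put $\xi=(1,(X_j)_{j\in J})$. Substitution shows that for every integer $W$ with $\|W\|_\infty\le p$ there is $W'\in\mathbb Z^{r+1}$ with

$$\|W'\|_\infty\le3n^2p,\qquad|W\cdot X-W'\cdot\xi|\le np\,2^{-l^*}.$$

Discard the at most $1+\log_2(8np)$ values with $l>l^*-\log_2(8np)$. For each remaining value, the error above is at most $2^{-l}/8$. After changing a sign if necessary, we obtain a number $t_l=W'_l\cdot\xi$ in $[2^{-l-2},2^{-l+2}]$.

Keep the values of $l$ in the most frequent residue class modulo 5, and let $k$ be their number. Each retained $t_l$ is at most half the previous one, so their $2^k$ subset sums are distinct. Each sum has the form $U\cdot\xi$ with $U$ integer and $\|U\|_\infty\le3kn^2p$. Consequently

$$2^k\le(6kn^2p+1)^{r+1}.$$

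Since $r\le n$, this implies $k\le C(r+1)\log(2np)$. ∎

**Lemma 5.** *Let $u=\frac12\operatorname{sign}$. Suppose that $3L+3Q+1\le p$, that $Q\ge C\log(2np)$ with $C$ sufficiently large, and that $F$ satisfies (a), (b) and (d). Then $|g_u(x^i)-y_i|\le1/2$ for all $i$.*

**Proof.** Fix a smooth even function $\kappa$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put

$$u_0(t)=u(t)(1-\kappa(t)),\qquad\eta(t)=u(t)(\kappa(t)-\kappa(2t)).$$

Then $u_0$ is a normalized sigmoid, and $\eta$ is smooth with support in $1/2\le|t|\le2$. For every $t$, including $t=0$,

$$u(t)=u_0(t)+\sum_{l\ge0}\eta(2^lt).$$

Fix a pattern $x=x^i$. The identity gives $g_u(x)=g_{u_0}(x)+\sum_lE_l$, where $E_l$ is the term corresponding to $\eta(2^l\,\cdot)$. We have $E_l=0$ unless $l$ is active. By Lemma 3, it suffices to show that $\sum_l|E_l|\le1/4$.

With $T=2^l$, Fourier inversion gives

$$E_l=\mathrm i\int F(sX)\,V(s)\,\hat\eta(s/T)\,\frac{ds}T.$$

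Consider the function

$$\Theta(t)=\frac{\sin^2\pi t}{(\pi t)^2}+\frac{\sin^2\pi(t-1/2)}{\pi^2(t-1/2)^2}.$$

Its integral is 2, and its Fourier transform vanishes outside $(-1,1)$. Moreover $\Theta(t)\ge c/(1+t^2)$, so $|\hat\eta|\le C\Theta$. Let $J$ be an $l$-free set of size $r(l)$. By (d),

$$|E_l|\le C\int|V(s)|\prod_{j\in J}\Big(\frac34+\frac12\cos2\pi sX_j\Big)\,\Theta(s/T)\,\frac{ds}T.$$

The function $|V|$ is Lipschitz and 1-periodic, so its Fourier series converges absolutely. Expanding this series and the product gives terms with frequencies $k+\sum_{j\in J}\epsilon_jX_j$, where $k\in\mathbb Z$ and $\epsilon_j\in\{-1,0,1\}$. Unless $k$ and all $\epsilon_j$ vanish, the frequency has absolute value at least $1/T$, and the term integrates to zero. Hence, by Eq. (7),

$$|E_l|\le C\Big(\frac34\Big)^{r(l)}\int_0^1|V|\le\frac CQ\Big(\frac34\Big)^{r(l)}.$$

Lemma 4 now yields

$$\sum_l|E_l|\le\frac{C\log(2np)}Q\sum_{r\ge0}(r+1)\Big(\frac34\Big)^r\le\frac14. \qquad ∎$$

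### 5.3. Range, size and training

The output weights will be made integer by the following known consequence of discrepancy theory.

**Lemma 6.** *Let $A$ be an $m\times h$ matrix with $h\le m$ and entries in $[-1,1]$, and let $a\in\mathbb R^h$. There is $z\in\mathbb Z^h$ with $\|z-a\|_\infty\le1$ and $\|A(z-a)\|_\infty\le C\sqrt m$. For rational data, it can be found in randomized polynomial time with probability at least $3/4$.*

**Proof.** We use the partial coloring theorem of Lovett and Meka (2015). Its input consists of vectors $v_1,\dots,v_m\in\mathbb R^k$, a point $\zeta_0\in[-1,1]^k$, a small $\theta>0$, and a number $\lambda\ge0$ with $m\exp(-\lambda^2/16)\le k/16$. In time polynomial in the input size and $1/\theta$, and with probability at least $0.1$, it finds $\zeta\in[-1,1]^k$ such that:

- $|v_i\cdot(\zeta-\zeta_0)|\le\lambda\|v_i\|$ for all $i$;
- at least $k/2$ coordinates of $\zeta$ are within $\theta$ of $\pm1$.

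Map the fractional parts of $a$ affinely to $[-1,1]$ and take $\theta=c/m$. Apply the theorem repeatedly to the $k$ coordinates not yet within $\theta$ of $\pm1$, with the restricted rows of $A$ and $\lambda=4\sqrt{\log(16m/k)}$. A failed round is detected and repeated.

Each round changes each row sum by at most $4\sqrt{k\log(16m/k)}$. Since $k$ at least halves, these changes add up to $O(\sqrt m)$. Final rounding to the endpoints adds $O(1)$. ∎

**Proposition 1.** *Let $\sigma$ be a sigmoid, a ramp or the step. There is a constant $C_\sigma\ge1$, depending only on $\sigma$, with the following property. Consider a problem with $m$ patterns in dimension $n$ and class distance $d$. Let $p$ be an integer such that*

$$p\ge C_\sigma\frac{\sqrt n}d\quad\text{(sigmoid or ramp)},\qquad p\ge C_\sigma\frac{\sqrt n\,\log(2np)}d\quad\text{(step)}. \tag{8}$$

*Then the problem is solved by a network of range $p$ with a single hidden layer of*

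$$h\le C_\sigma\,m\big(1+n^{1/4}p^{-1/2}\big)\le C_\sigma\,m\big(1+\sqrt d\big)$$

*units. In particular, $h=O(m)$ if $d\le1$ or $p\ge\sqrt n$.*

*Suppose also that the patterns are rational and that $\sigma$ can be evaluated at rational points, to any given number of digits, in polynomial time. Then a randomized algorithm finds such a network with probability at least $1/2$, in time polynomial in $p$ and the input length.*

**Proof.** Put $L=\lfloor p/8\rfloor$. For a sigmoid or a ramp, take $Q=\lceil Q_0\rceil$ from Lemma 3, applied to the basic unit $u$. For the step, take $Q=\lceil C\log(2np)\rceil$ as in Lemma 5.

If $C_\sigma$ is large, Eq. (8) implies Eq. (6). Since $d\le\sqrt n$, it also implies $L\ge Q$ and, for the step, the additional hypothesis of Lemma 2. In particular,

$$3L+3Q+2\le p. \tag{9}$$

Lemmas 2, 3 and 5 give a polynomial $F$ with

$$y_i\operatorname{Re}g_u(x^i)\ge\frac12\quad\text{for all }i,\qquad\sum_W\frac{|\hat F(W)|^2}{\mu(W)}\le R^2:=Cmp\sqrt n.$$

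The algorithm has three steps. It never computes $F$, which serves only in the analysis.

*Step 1: sampling.* Draw $W^1,\dots,W^S$ independently from $\mu$, where $S=\lceil CmR^2\rceil$. Put

$$a_t=\frac{\operatorname{Re}\hat F(W^t)}{S\,\mu(W^t)}.$$

By Eq. (7), $|\rho_u|\le C$. Thus $\sum_ta_t\rho_u(W^t\cdot X^i)$ has mean $\operatorname{Re}g_u(x^i)$ and variance at most $CR^2/S$. Also $\mathbb E\sum_t|a_t|\le R$. By the inequalities of Chebyshev and Markov and a union bound, with probability at least $3/4$ we have

$$y_i\sum_ta_t\,\rho_u(W^t\cdot X^i)\ge\frac14\quad\text{for all }i,\qquad\sum_t|a_t|\le8R. \tag{10}$$

*Step 2: selection.* Solve the linear program

$$\text{minimize }\sum_{t,b}|\alpha_{tb}|\quad\text{subject to}\quad y_i\sum_{t\le S}\ \sum_{|b|\le3Q+1}\alpha_{tb}\,u(W^t\cdot X^i+b)\ge1\quad(1\le i\le m).$$

When Eq. (10) holds, $\alpha_{tb}=4a_tc_b$ is feasible, so the optimum is at most $CR$. In standard form the program has $m$ equations. A basic optimal solution $\alpha$ therefore has at most $m$ nonzero entries, and we keep only those basic units.

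*Step 3: rounding.* Form the matrix of the values of the retained units on the patterns, divided by a constant bound for $|u|$. Apply Lemma 6 to this matrix and the vector $T\alpha$, where $T=\lceil C'\sqrt m\rceil$. Rounding changes the output on each pattern by at most $C\sqrt m$, which is less than $T$ if $C'$ is large. We obtain integer coefficients $z$ that classify every pattern correctly, with

$$\|z\|_1\le CTR+m\le Cm\,n^{1/4}p^{1/2}. \tag{11}$$

Replace a basic unit with coefficient $z_t$ by $\lceil|z_t|/p\rceil$ copies with integer coefficients in $[-p,p]$. There are at most $m+\|z\|_1/p$ copies, and each needs at most two hidden units. By Eq. (9), all inner weights and thresholds lie in $[-p,p]$. The fixed factor in the definition of $u$ is dropped, with a change of all output signs if it is negative. This proves the bound on $h$.

The coordinates of $\mu$ are independent, with rational probabilities of length polynomial in $p$, so Step 1 takes polynomial time. In Steps 2 and 3 it suffices to compute the values of $u$ to within $c/R$. On vectors of $\ell_1$ norm $O(R)$, this changes each constraint by at most $1/2$, which affects only the constants. The overall probability of success is at least $(3/4)^2>1/2$. ∎

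For the step, Eq. (8) holds whenever $p\ge C(\sqrt n/d)\log(2n/d)$. Eq. (11) also shows that the output weights can all be taken to be $\pm1$, at the price of $O(m\,n^{1/4}p^{1/2})$ units.

### 5.4. Theoretical limits

The following lower bounds allow real output weights and an output threshold. The count of projections in (ii) is of a kind familiar from discrete tomography (Katz, 1978).

**Proposition 2.** *Let $p\ge1$ be an integer, and consider networks with one hidden layer.*

*(i) For every $n$, there is a problem with three patterns and class distance $\sqrt n/(24p)$ that cannot be solved by any number of ReLU or step units with integer weights and thresholds in $[-p,p]$.*

*(ii) For every $n\ge2$, there is a problem with class distance $c\sqrt n\,p^{-(n+1)/(n-1)}$, where $c$ is absolute, that cannot be solved by any number of units with integer weights in $[-p,p]$. This holds even if each unit has its own arbitrary activation and a real threshold. If $n\ge2+\log_2p$, the distance is at least $c\sqrt n/(4p)$.*

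*(iii) For every $n$ and $m\ge2$, there is a problem with $m$ patterns and class distance $1/(m-1)$ that needs at least $m-2$ ReLU or step units, even with real weights.*

**Proof.** (i) Consider the segment of points $t(1,\dots,1)$ with $p/(2p+1)<t<1/2$. Its length is $\sqrt n/(4p+2)$. On this segment, the input of a unit is $kt+b$, with $k,b$ integers and $|b|\le p$.

If $kt+b=0$ with $k\ne0$ and $0<t<1/2$, then $|k|\ge2|b|+1$, and so $t\le p/(2p+1)$. Hence no input changes sign on the segment, and the network is affine there. Place the patterns at the three quarter points of the segment, with labels $1,-1,1$. No affine function classifies them, and their spacing is at least $\sqrt n/(24p)$.

(ii) Put $q=\lceil883\,p^{(n+1)/(n-1)}\rceil$, and take a grid of $q^n$ points with spacing $1/q$ in the cube. A ball of radius $\sqrt n$ contains at most $7^n$ integer points, because their unit cubes lie in a ball of radius $3\sqrt n/2$. A maximal subset $\Omega$ of the grid with mutual distances greater than $\sqrt n/q$ therefore has at least $(q/7)^n$ points.

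For each integer $w\in[-p,p]^n$, the form $w\cdot x$ takes at most $npq$ values on the grid. Thus the restrictions to $\Omega$ of all the networks considered lie in a linear space that contains the constants and has dimension at most $(3p)^nnpq$. This is less than $(q/7)^n$, since $21^nn\le882^{n-1}$ for $n\ge2$.

Hence some nonzero function $f$ on $\Omega$ is orthogonal to every network. Take its support as the pattern set and its signs as the labels. Both labels occur, because $f$ is orthogonal to the constants. A solution $g$ would give $\sum_xf(x)g(x)>0$, a contradiction. Finally, $p^{2/(n-1)}\le4$ when $n\ge2+\log_2p$.

(iii) Place the patterns at equal distances along an edge of the cube, with alternating labels. On this edge, a network with $h$ ReLU units is continuous and piecewise affine with at most $h+1$ pieces. A network with $h$ step units has at most $h$ jumps. In both cases there are at most $h+1$ changes of sign, whereas $m-1$ are needed. ∎

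## 6. Discussion

Draghici (2002) suggested that the weight range and the architecture are separate issues. Our results give a quantitative form of this suggestion. The three patterns of Proposition 2(i) produce identical outputs in any first layer of step units of range $p$, so they defeat strictly layered threshold networks of every depth. By Proposition 1, restricting such networks to a single hidden layer raises the worst-case range by at most a logarithmic factor. This amounts to $\log_2\log(2np)+O(1)$ extra bits per weight.

He also suggested that layers of smooth nonlinearities might compensate for low precision. Proposition 2(ii) shows that one such layer gains at most a constant factor in the worst case when $n\ge2+\log_2p$. The bound does not apply to several layers of continuous units.

Three questions remain open:

- whether the logarithm in Eq. (8) is necessary for the step;
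- how much a smooth sigmoid can gain when the dimension is fixed and $p$ is large;
- whether the factor $1+n^{1/4}p^{-1/2}$ in the number of units can be removed when $p<\sqrt n$.

The analysis is a worst-case one, and we have not optimized the constants. The training time is polynomial in $p$ rather than in $\log p$. At the smallest range allowed by Eq. (8), it is polynomial in $1/d$ and the input length.

## 7. Conclusions

For sigmoid and ramp activations, every problem in the unit cube with class distance $d\le1$ has a solution with one hidden layer, $O(m)$ units and integer parameters of size $O(\sqrt n/d)$. For the step, the same holds with a logarithmic increase of the range. The range does not depend on the number of patterns, and for the ReLU neither its order nor the linear dependence of the size on $m$ can be improved.

The proof is also a training method. Integer weight vectors are drawn from a distribution that depends only on $n$ and $p$, a linear program selects at most $m$ basic units, and the output weights are rounded to integers.

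## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19), 1–53.

Bansal, N. (2010). Constructive algorithms for discrepancy minimization. *Proceedings of FOCS*, 3–10.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.

Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 193–215.

Beiu, V. (1996). Entropy bounds for classification algorithms. *Neural Network World*, 6, 497–505.

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Mathematics of the USSR-Izvestiya*, 6, 1117–1151.

Bubeck, S., Eldan, R., Lee, Y. T., & Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

Chui, C. K., & Li, X. (1992). Approximation by ridge functions and neural networks with one hidden layer. *Journal of Approximation Theory*, 70, 131–141.

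Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 303–314.

Dirksen, S., Finke, P., & Genzel, M. (2024). Memorization with neural nets: Going beyond the worst case. *Journal of Machine Learning Research*, 25. arXiv:2310.00327.

Draghici, S. (2002). On the capabilities of neural networks using limited precision weights. *Neural Networks*, 15, 395–414.

Ghosal, P., Mahankali, S., & Sun, Y. (2022). Randomly initialized one-layer neural networks make data linearly separable. Preprint.

Güntürk, C. S., & Li, W. (2021). Approximation of functions with one-bit neural networks. arXiv:2112.09181.

Höhfeld, M., & Fahlman, S. E. (1992). Learning with limited numerical precision using the cascade-correlation algorithm. *IEEE Transactions on Neural Networks*, 3, 602–611.

Huang, S.-C., & Huang, Y.-F. (1991). Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Transactions on Neural Networks*, 2, 47–55.

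Katz, M. B. (1978). *Questions of uniqueness and resolution in reconstruction from projections*. Berlin: Springer.

Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 1573–1582.

Mhaskar, H. N., & Micchelli, C. A. (1995). Degree of approximation by neural and translation networks with a single hidden layer. *Advances in Applied Mathematics*, 16, 151–183.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Proceedings of FOCS*, 659–669.

Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20.

Rajput, S., Sreenivasan, K., Papailiopoulos, D., & Karbasi, A. (2021). An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724.

Sartori, M. A., & Antsaklis, P. J. (1991). A simple method to derive bounds on the size and to train multilayer neural networks. *IEEE Transactions on Neural Networks*, 2, 467–471.

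Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 679–706.

Tao, T., & Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169, 595–632.

Vershynin, R. (2020). Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM Journal on Mathematics of Data Science*, 2, 1004–1033.
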